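# Minimizing Finite Sums with the Stochastic Average Gradient: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Schmidt, Le Roux and Bach for the stochastic average gradient (SAG) method. For an average of $n$ convex functions with $L$-Lipschitz gradients and the step size $1/(16L)$, their theorem gives an $O(1/k)$ rate. It also gives the linear rate $(1-\min\{\mu/(16L),1/(8n)\})^k$ when the average is $\mu$-strongly convex. The original proof depends on computer verification of polynomial inequalities. We write SAG as the heavy-ball method driven by the unbiased SAGA gradient estimate. In these variables, the terms produced by the bias of SAG cancel when two squares are expanded. One calculation then covers every $n\ge1$ and every $\mu\ge0$. It recovers the whole theorem, improves its $O(1/k)$ bound by a factor of six, and can be checked by hand.

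## 1 Introduction

Fitting a model to $n$ observations, as in least-squares or logistic regression, commonly leads to a problem of the form

$$
\min_{x\in\mathbb R^p}\; g(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

with smooth convex terms $f_i$. Full gradient descent converges linearly when $g$ is strongly convex, but each step reads all $n$ terms. Stochastic gradient descent reads one term per step, and in general converges only sublinearly.

The SAG method of Le Roux et al. [2012] obtains the fast rate with the cheap step. It stores a vector $y_i$ for each term. At step $k\ge1$ it draws $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and computes

$$
y_i^{k}=\begin{cases}f_i'(x^{k-1})&\text{if } i=i_k,\\ y_i^{k-1}&\text{otherwise,}\end{cases}
\qquad\qquad
x^{k}=x^{k-1}-\frac{\alpha}{n}\sum_{i=1}^n y_i^{k}. \tag{2}
$$

Schmidt et al. [2017] proved that the step size $\alpha$ can be taken independent of $n$, and that $O((n+L/\mu)\log(1/\varepsilon))$ steps then reach accuracy $\varepsilon$ in the strongly convex case. The main obstacle is that the direction in (2) is a *biased* estimate of the gradient. Their argument introduces a Lyapunov function with six free parameters and derives nine constraints on them. The parameters are found with the help of a cone solver. The constraints are then verified by symbolic computation, with separate treatments of well-conditioned problems, ill-conditioned problems and small $n$.

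Our contribution is a proof of the same theorem that has *no computer assistance and no case distinction on $n$ or on the conditioning*. It rests on the fact that the SAG direction is an exponential moving average of *unbiased* gradient estimates. The bias is therefore ordinary momentum, and the usual energies for momentum methods account for it exactly.

Section 2 describes earlier analyses and the sources of the ideas we use. Section 3 states the result and explains the argument, and Section 4 comments on its scope. The Appendix contains the complete proof.

## 2 Related Work

Several simpler analyses of SAG and its relatives exist. To our knowledge, none of them recovers the theorem of Schmidt et al. [2017].

**The original analyses**: Le Roux et al. [2012] prove linear rates by hand, either with a step size of order $1/(nL)$ or when $n$ is large compared with $L/\mu$. Schmidt et al. [2017] remove both restrictions, and theirs is the closest work to ours. Our Lyapunov function is a modification of theirs, written in different variables (see Section 3). We use none of their lemmas.

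**Small step sizes**: Zhu et al. [2026] give a short proof that treats SAG, SAGA and their cyclic counterpart as gradient descent with delays. For $K$ steps of SAG and failure probability $\varepsilon$, they bound the delay by a number $\tau$ of order $n\log(nK/\varepsilon)$. They use the step size $1/(16L\tau)$ and obtain the contraction factor $1-\mu/(64L\tau)$. Their method allows non-convex terms and Markov sampling, but its complexity involves the product of $n$ and $L/\mu$ in place of the sum. The analyses of Glasmachers [2016] and Driggs et al. [2022] also use step sizes that shrink with $n$.

**Matrix inequalities**: Hu et al. [2017] reduce convergence to linear matrix inequalities. They solve these analytically for several related methods, and find that SAG needs additional inequalities. Morin and Giselsson [2022] study a family containing SAG and SAGA. For SAG they prove convergence, with an $O(1/k)$ rate for the best iterate, whenever $\alpha<1/(2L)$. This range of step sizes is larger than ours, but that result does not give the linear rate.

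**SAGA**: Defazio et al. [2014] remove the bias by changing the algorithm, giving the correction $f_i'(x)-y_i$ weight $1$ instead of $1/n$. Their gradient estimate is the vector $G$ in our proof. Our Lemma 2 is the standard pair of second-moment bounds for this estimate and for the stored gradients [see Hofmann et al., 2015]. Defazio et al. [2014] and Defazio [2015] also relate incremental methods to one another by shifting the iterate by a multiple of $\sum_i y_i$. We use a shift of the same kind to analyze SAG itself.

**Momentum**: The heavy-ball method is due to Polyak [1964]. Ghadimi et al. [2015] analyze it through a shifted iterate that takes plain gradient steps, and Sebbouh et al. [2021] do so in the stochastic setting. We borrow this device. Energies that combine a function value with squares of position and velocity are also familiar from damped second-order dynamics [see, for example, Su et al., 2016].

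## 3 Convergence Analysis

We work under the assumptions of Schmidt et al. [2017]. Each $f_i$ is convex and differentiable, and there is an $L>0$ such that

$$
\|f_i'(x)-f_i'(u)\|\le L\|x-u\|\qquad\text{for all } i \text{ and all } x,u\in\mathbb R^p .
$$

The average $g$ has a minimizer $x^*$. We say that $g$ is $\mu$-strongly convex if $g-\frac\mu2\|\cdot\|^2$ is convex; this is never required of the individual $f_i$. The starting values $x^0$ and $y_i^0$ are fixed, and expectations refer to the indices $i_k$. We write

$$
\bar x^k=\frac1k\sum_{j=0}^{k-1}x^j,\qquad \sigma^2=\frac1n\sum_{i=1}^n\|f_i'(x^*)\|^2 .
$$

**Theorem 1.** *Run (2) with $\alpha=\frac1{16L}$, starting from any $x^0$ and any vectors $y_i^0$ with $\sum_i y_i^0=0$. Let*

$$
C_0=g(x^0)-g(x^*)+\frac{4L}{n}\|x^0-x^*\|^2+\frac1{16nL}\sum_{i=1}^n\|y_i^0-f_i'(x^*)\|^2 .
$$

*Then for all $k\ge1$,*

$$
\mathbb E[g(\bar x^k)]-g(x^*)\le\frac{16n}{3k}\,C_0 .
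$$

*If $g$ is $\mu$-strongly convex, then also*

$$
\mathbb E[g(x^k)]-g(x^*)\le\Big(1-\min\Big\{\frac{\mu}{16L},\frac1{8n}\Big\}\Big)^kC_0 .
$$

*The choice $y_i^0=0$ gives*

$$
C_0=g(x^0)-g(x^*)+\frac{4L}n\|x^0-x^*\|^2+\frac{\sigma^2}{16L},
$$

*and the choice $y_i^0=f_i'(x^0)-g'(x^0)$ gives*

$$
C_0\le\frac98\big[g(x^0)-g(x^*)\big]+\frac{4L}n\|x^0-x^*\|^2 .
$$

Theorem 1 of Schmidt et al. [2017] is this statement for the two named initializations, with $32$ in place of $16/3$ and $3/2$ in place of $9/8$. It therefore follows in full.

The proof is in the Appendix, and its idea is as follows. Take $L=1$, $x^*=0$ and $g(x^*)=0$. The vector $m=\alpha\sum_i y_i$ obeys the momentum recursion $m\leftarrow\beta m+\alpha G$, where $\beta=1-1/n$ and $G$ is an unbiased estimate of $g'(x)$. The point $z=x-\beta m$ then obeys $z\leftarrow z-\alpha G$.

In one step, the bias contributes the term $-\frac\beta n g'(x)^\top m$ to the bound on the expected change of $g(x)$. This term can have either sign. However, the expected changes of $\frac4n\|m\|^2$ and of $\frac4n\|z\|^2$ each contain half of the same term with the opposite sign. In the sum of the three quantities the bias disappears, and what remains is estimated as it would be for SAGA.

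When expanded, the quadratic part of our Lyapunov function is close to the one that Schmidt et al. [2017] found numerically. Two of its four coefficients are the same, and the other two agree up to factors $1+O(1/n)$. Two changes make the analysis short.

- **The variables $m$ and $z$.** The quadratic part becomes a sum of squares, each with a one-line recursion. This removes the block-matrix expectation, the matrix inversion and the maximization over the stored gradients that lead to their polynomial constraints.
- **The current iterate.** They evaluate $g$ at the previous iterate with weight $1-2/n$, and need a separate argument to show that the Lyapunov function dominates the current error. We evaluate $g$ at the current iterate with weight $1$, so domination is immediate.

## 4 Discussion

**Role of the assumptions**: The convexity and smoothness of the individual terms enter the proof only through the convexity and smoothness of $g$ and the inequality $\frac1n\sum_i\|f_i'(x)-f_i'(x^*)\|^2\le2L[g(x)-g(x^*)]$. The Lyapunov function does not depend on $\mu$, which is why a single calculation gives both rates.

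**Other variants**: We have analyzed the basic method with uniform sampling. Since $L$ can be replaced by any larger number, the theorem also covers smaller constant step sizes. It does not cover the step size $1/L$, the re-weighting of early iterations or the non-uniform sampling that Schmidt et al. [2017] use in their experiments. These variants lie outside their theorem as well.

## Appendix: Proof of the theorem

We use two textbook facts. First, if $h$ is $\mu$-strongly convex with $\mu\ge0$ and $h'$ is $1$-Lipschitz, then for all $x$ and $u$ [Nesterov, 2004, §2.1],

$$
\frac\mu2\|u-x\|^2\le h(u)-h(x)-h'(x)^\top(u-x)\le\frac12\|u-x\|^2. \tag{3}
$$

Second, for vectors $a,b$ and any $t>0$,

$$
\|a+b\|^2\le(1+t)\|a\|^2+(1+1/t)\|b\|^2. \tag{4}
$$

### A.1 Problem set-up and notation

We allow $\mu=0$, which is the convex case. To normalize the problem, replace $f_i(x)$, $x^k$ and $y_i^k$ respectively by

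$$
\frac{f_i(x^*+x)-f_i(x^*)-f_i'(x^*)^\top x}{L},\qquad x^k-x^*,\qquad \frac{y_i^k-f_i'(x^*)}{L}.
$$

Because $\sum_i f_i'(x^*)=0$, the new sequences satisfy (2) for the new functions with step size $1/16$, and we still have $\sum_i y_i^0=0$. The sub-optimality, $C_0$ and $\mu$ are all divided by $L$. We may therefore assume that

$$
L=1,\qquad \alpha=\tfrac1{16},\qquad x^*=0,\qquad f_i(0)=0,\qquad f_i'(0)=0 .
$$

By convexity each $f_i$ is now non-negative, so (3) gives $0\le f_i(x-f_i'(x))\le f_i(x)-\frac12\|f_i'(x)\|^2$. Averaging over $i$ yields

$$
\frac1n\sum_{i=1}^n\|f_i'(x)\|^2\le2g(x). \tag{5}
$$

The lower bound in (3), applied to $g$ at the points $x$ and $0$ in both orders, gives

$$
g'(x)^\top x\ge g(x)+\frac\mu2\|x\|^2,\qquad g(x)\ge\frac\mu2\|x\|^2. \tag{6}
$$

Consider one step of (2) from a given state $(x,y_1,\dots,y_n)$. Let $i$ be the sampled index and $\mathbb E_i$ the expectation over it. A superscript $+$ marks the value of a quantity after the step. With $\beta=1-\frac1n$ and $\bar y=\frac1n\sum_j y_j$, define

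$$
m=\frac1{16}\sum_{j=1}^n y_j,\qquad z=x-\beta m,\qquad H=\frac1n\sum_{j=1}^n\|y_j\|^2,\qquad G=f_i'(x)-y_i+\bar y .
$$

The first lemma puts SAG in momentum form.

**Lemma 1.** *We have $\mathbb E_i G=g'(x)$, and*

$$
x^+=x-\frac1n m^+,\qquad m^+=\beta m+\frac1{16}G,\qquad z^+=z-\frac1{16}G .
$$

*Proof.* The mean of $G$ follows from $\mathbb E_i y_i=\bar y$, and the formula for $x^+$ is (2). Since $\bar y/16=m/n$,

$$
m^+=m+\tfrac1{16}\big(f_i'(x)-y_i\big)=m+\tfrac1{16}(G-\bar y)=\beta m+\tfrac1{16}G .
$$

Finally, $z^+=x^+-\beta m^+=x-m^+=z-\frac1{16}G$. ∎

The second lemma controls the noise.

**Lemma 2.** *We have $\mathbb E_i\|G\|^2\le6g(x)+\frac32H$ and $\mathbb E_iH^+\le\beta H+\frac2n g(x)$.*

*Proof.* By (4) with $t=2$, we have $\|G\|^2\le3\|f_i'(x)\|^2+\frac32\|y_i-\bar y\|^2$. The first claim follows from (5) and $\mathbb E_i\|y_i-\bar y\|^2=H-\|\bar y\|^2\le H$. For the second, average $H^+=H-\frac1n\|y_i\|^2+\frac1n\|f_i'(x)\|^2$ over $i$ and use (5). ∎

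### A.2 Lyapunov function

With $\rho=1-\frac1{8n}$, let

$$
\mathcal L=g(x)+\frac4n\Big(\|z\|^2+\rho\|m\|^2\Big)+\frac{H}{16},
$$

and let $\mathcal L^k$ be its value after $k$ steps. Every term is non-negative, so $\mathcal L^k\ge g(x^k)\ge0$.

### A.3 Lyapunov upper bound

By (3) and Lemma 1, $g(x^+)\le g(x)-\frac1n g'(x)^\top m^++\frac1{2n^2}\|m^+\|^2$. The constant $\rho$ is chosen so that $\frac{4\rho}n+\frac1{2n^2}=\frac4n$. Hence

$$
\mathcal L^+\le g(x)+\frac1n\Big(-g'(x)^\top m^++4\|m^+\|^2+4\|z^+\|^2\Big)+\frac{H^+}{16}.
$$

Using Lemma 1 and $z=x-\beta m$, the three terms in parentheses have expectations

$$
\begin{aligned}
-\mathbb E_i\,g'(x)^\top m^+&=-\beta\,g'(x)^\top m-\tfrac1{16}\|g'(x)\|^2,\\
4\,\mathbb E_i\|m^+\|^2&=\tfrac\beta2\,g'(x)^\top m+4\beta^2\|m\|^2+\tfrac1{64}\mathbb E_i\|G\|^2,\\
4\,\mathbb E_i\|z^+\|^2&=\tfrac\beta2\,g'(x)^\top m+4\|z\|^2-\tfrac12g'(x)^\top x+\tfrac1{64}\mathbb E_i\|G\|^2 .
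\end{aligned}
$$

*The terms in $g'(x)^\top m$ cancel.* Adding the three lines and discarding $-\frac1{16}\|g'(x)\|^2$ leaves

$$
\mathbb E_i\mathcal L^+\le g(x)+\frac4n\Big(\|z\|^2+\beta^2\|m\|^2\Big)-\frac{g'(x)^\top x}{2n}+\frac{\mathbb E_i\|G\|^2}{32n}+\frac{\mathbb E_iH^+}{16}.
$$

We bound the last three terms by the first inequality in (6) and by Lemma 2. The resulting multiples of $g(x)/n$ add up to $-\frac12+\frac6{32}+\frac2{16}=-\frac3{16}$. The multiples of $H/16$ add up to $\frac3{4n}+\beta=1-\frac1{4n}\le\rho$. Thus

$$
\mathbb E_i\mathcal L^+\le g(x)+\frac4n\Big(\|z\|^2+\beta^2\|m\|^2\Big)+\rho\,\frac H{16}-\frac1n\Big(\frac3{16}g(x)+\frac\mu4\|x\|^2\Big). \tag{7}
$$

Both rates follow from this inequality.

### A.4 Convergence rate

**Convex case**: Since $\beta^2\le\rho\le1$, inequality (7) gives $\mathbb E_i\mathcal L^+\le\mathcal L-\frac3{16n}g(x)$. We take total expectations and sum over the first $k$ steps. By Jensen's inequality and $\mathcal L^k\ge0$,

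$$
\mathbb E[g(\bar x^k)]\le\frac1k\sum_{j=0}^{k-1}\mathbb E[g(x^j)]\le\frac{16n}{3k}\,\mathcal L^0. \tag{8}
$$

**Strongly convex case**: Let $\delta=\min\{\frac\mu{16},\frac1{8n}\}$, so that $\mu\ge16\delta$ and $\rho\le1-\delta$. By (4) with $t=\frac18$, we have $\|z\|^2\le\frac98\|x\|^2+9\beta^2\|m\|^2$. Using first the second inequality in (6) and then this bound,

$$
\frac3{16}g(x)+\frac\mu4\|x\|^2\;\ge\;\frac18g(x)+\frac{9\mu}{32}\|x\|^2\;\ge\;\frac18g(x)+4\delta\Big(\|z\|^2-9\beta^2\|m\|^2\Big).
$$

Substituting into (7) gives

$$
\mathbb E_i\mathcal L^+\le\rho\,g(x)+\frac4n\Big((1-\delta)\|z\|^2+(1+9\delta)\beta^2\|m\|^2\Big)+\rho\,\frac H{16}.
$$

The coefficient of $\|m\|^2$ satisfies

$$
(1+9\delta)\beta^2\le(\beta+9\delta)\beta\le\Big(1+\frac1{8n}\Big)\Big(1-\frac1n\Big)\le1-\frac7{8n}\le\rho^2\le(1-\delta)\rho .
$$

Each of the four terms is therefore at most $1-\delta$ times the corresponding term of $\mathcal L$. So $\mathbb E_i\mathcal L^+\le(1-\delta)\mathcal L$, and by induction

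$$
\mathbb E[g(x^k)]\le\mathbb E[\mathcal L^k]\le(1-\delta)^k\mathcal L^0. \tag{9}
$$

### A.5 Initial values of the Lyapunov function

Since $\sum_i y_i^0=0$, we start with $m^0=0$ and $z^0=x^0$. Hence

$$
\mathcal L^0=g(x^0)+\frac4n\|x^0\|^2+\frac{H^0}{16}=C_0,
$$

and (8) and (9) are the two bounds of the theorem.

For the zero initialization in the original variables, the stated value of $C_0$ follows from the definition of $\sigma^2$. The centered initialization keeps the form $y_i^0=f_i'(x^0)-g'(x^0)$ under the normalization, so (5) gives

$$
H^0=\frac1n\sum_{i=1}^n\|f_i'(x^0)\|^2-\|g'(x^0)\|^2\le2g(x^0).
$$

Thus $C_0\le\frac98g(x^0)+\frac4n\|x^0\|^2$. Returning to the original variables completes the proof of Theorem 1. ∎
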